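# The Cost of Random Feature Allocation in Agentic Information Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the networked learning model of Kearns, Roth, and Ryu (SODA 2026), agents on a directed acyclic graph each see some of $d$ features. Each fits a least-squares predictor from its features and its parents' predictions, and passes on the result. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam showed that $O(d^2)$ agents, with one feature and two parents each, can reproduce the best linear predictor exactly. Their designer picks both the graph and every agent's feature.

We show that no comparable result holds if the designer picks the graph but the features are allocated at random, even if the designer knows the distribution. Suppose each agent sees each feature independently with a fixed probability $p<1$. For almost every distribution, exact aggregation then takes $2^{\Theta(d)}$ agents, for every parent limit up to a constant fraction of $d$. With one random feature and $b$ parents per agent, it takes $2^{\Omega(d/b^3)}$ agents.

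For one random feature per agent, we also determine the cost in terms of the feature rank $r$. For fixed $b\ge2$ and large $r\le d^{1/3-\varepsilon}$, the optimal number of agents is $d^{\Theta(r^2)}$ and the optimal depth is $\Theta(r^2\log d)$. A designer who picks the allocation needs only $\Theta(r^2)$ agents and depth $\Theta(r)$.

## 1 Introduction

The designer of a multi-agent learning system can usually decide which agents communicate. It is often harder to decide what each agent observes, since that depends on which sensors work or which records are retrieved. Can a good network make up for having no control over who sees what?

Kearns, Roth, and Ryu [KRR26] give a model in which this can be asked precisely. There are features $x_1,\dots,x_d$ and a label $Y$. Each agent in a directed acyclic graph (DAG) regresses $Y$ on its own features and its parents' predictions. The benchmark is the regression of $Y$ on all features. For approximating this benchmark, control of the allocation is unnecessary: a long path suffices when agents see random subsets of the features [KRR26, Section 3.3].

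Bateni et al. [BHH+26c] ask when the output can equal the benchmark, which they call *exact aggregation*. With one feature per agent, they show that one parent is not enough and two parents are. A single network of $O(d^2)$ agents works for every distribution. Their constructions use the allocation heavily. For instance, all agents in their two-parent gadget observe the same feature.

One might hope to remove this requirement by adding redundancy. The difficulty is that an agent with an unintended feature uses it to improve its prediction. Its children accept the improvement, and the cancellations needed for exactness fail. We prove that no graph avoids this difficulty, unless it has very many parents per agent or very many agents.

### 1.1 Our results

Table 1 compares our bounds with those for designed allocations. A graph *succeeds* if its output is exact with probability at least $1/2$ over the allocation. Our lower bounds let the graph depend on the distribution. Our upper bounds do not use this freedom.

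**Table 1.** Worst-case cost of exact aggregation with $d$ features of rank $r$. The second row comes from stopping the oblivious construction of [BHH+26c] after $r$ rounds.

| Allocation | Rank | Parent limit | Agents | Depth |
|---|---|---|---|---|
| Adaptive designer [BHH+26c] | any | fixed $b\ge2$ | $\Theta(r^2)$ | $\Theta(r)$ |
| Oblivious designer [BHH+26c] | any | fixed $b\ge2$ | $O(rd)$ | $O(r\log d)$ |
| One random feature | $r\le d^{1/3-\varepsilon}$ | fixed $b\ge2$ | $d^{\Theta(r^2)}$ | $\Theta(r^2\log d)$ |
| One random feature | $d$ | $b=o(d^{1/3})$ | $2^{\Omega(d/b^3)}$ | |
| Random subsets, fixed $p$ | $d$ | $1\le b\le\delta d$ | $2^{\Theta(d)}$ | |
| Random subsets, fixed $p$ | $d$ | $b\ge 2d/p$ | $O(d)$ | |

We first consider the random subsets of [KRR26]. For every fixed $p<1$, exact aggregation needs exponentially many agents, even with $\delta d$ parents each for a constant $\delta=\delta(p)$ (Theorem 4.1). Thus agents who see a random 99% of the features are exponentially less efficient than agents who see one chosen feature. Waiting for an agent who sees everything is optimal up to the constant in the exponent. The parent limit needed for polynomial size rises from two to $\Theta(d)$ (Proposition 4.2).

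We then turn to one feature per agent, as in [BHH+26c], and prove a lower bound of $2^{\Omega(d/b^3)}$ (Theorem 5.1). Both lower bounds hold for almost every distribution. They hold in particular for the distribution on which [BHH+26c] prove their $\Omega(d^2/b^2)$ bound.

Finally, we obtain matching bounds at a given rank (Theorem 6.1). A designer can copy a network of $O(r^2)$ agents until some copy draws the intended allocation by chance. We show that this is optimal, up to a constant factor in the depth and in the logarithm of the size. The lower bound survives when the designer may assign features to $o(r^2)$ agents (Corollary 6.2).

These results concern exactness and give no quantitative bound on excess error. For one random feature at full rank and fixed $b\ge2$, a gap remains between $2^{\Omega(d)}$ and $d^{O(d^2)}$ agents. We also leave open whether polynomial size is possible when only a small constant fraction of the agents receive random features.

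## 2 Preliminaries

All variables have finite second moments, and $P_V$ denotes orthogonal projection onto $V$. Let $H=\operatorname{span}\{x_1,\dots,x_d\}$ and $r=\dim H$. The global predictor is $f^*=P_HY$.

We number the agents $1,\dots,N$ in a topological order. Agent $u$ observes the features in $S_u\subseteq[d]$ and has a set $\operatorname{Pa}(u)$ of at most $b$ parents, where $b\ge1$. Its prediction is the *fit*

$$f_u=P_{V_u}Y,\qquad V_u=\operatorname{span}\big(\{x_i:i\in S_u\}\cup\{f_s:s\in\operatorname{Pa}(u)\}\big).$$

The agent is *exact* if $f_u=f^*$. Every child of an exact agent is exact. The depth $D$ counts the agents on a longest path to the output. For $b\ge2$, at most $b^D$ agents have a path to the output, and the others do not affect it.

### 2.1 The two random allocations

The designer fixes the graph and the output agent. The sets $S_u$ are then drawn independently, in one of two ways.

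- In the *$p$-subset allocation*, each feature belongs to $S_u$ independently with probability $p$.
- In the *single-feature allocation*, $S_u=\{a(u)\}$ with $a(u)$ uniform in $[d]$.

### 2.2 Generic distributions

Let $\mathbb F\subseteq\mathbb R$ be a field and $z$ a finite list of real numbers. We write $\operatorname{trdeg}(z/\mathbb F)$ for the largest number of entries of $z$ that are algebraically independent over $\mathbb F$. The list is *generic over $\mathbb F$* if all its entries are algebraically independent over $\mathbb F$. Transcendence degree does not increase when $\mathbb F$ grows, and it is additive [Lan02, Chapter VIII]:

$$\operatorname{trdeg}(z,z'/\mathbb F)=\operatorname{trdeg}(z/\mathbb F)+\operatorname{trdeg}(z'/\mathbb F(z)).$$

**Definition 2.1.** Write $\Sigma=\mathbb E[xx^\top]$ and $c=\mathbb E[xY]$. A distribution is *generic of full rank* if $\Sigma$ is positive definite, $c$ has no zero coordinate, and the upper-triangular entries of $\Sigma$ are generic over $\mathbb Q(c)$.

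This holds for Lebesgue-almost every pair $(\Sigma,c)$. It also holds for the distribution of [BHH+26c, Section 7], whose covariance has all eigenvalues in $[3/8,5/8]$.

For such a distribution, write $f_u=w_u^\top x$, $w^*=\Sigma^{-1}c$, and $\rho_u=w^*-w_u$. Coordinate $i$ of $\Sigma\rho_u$ equals $\mathbb E[x_i(Y-f_u)]$. By the definition of the fit, there are a vector $z_u$ and scalars $\beta_{us}$ with

$$w_u=z_u+\sum_{s\in\operatorname{Pa}(u)}\beta_{us}w_s,\qquad \operatorname{supp}z_u\subseteq S_u,\qquad \operatorname{supp}(\Sigma\rho_u)\cap S_u=\varnothing.\tag{1}$$

A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. A vector $\rho$ is *$\mu$-flat* if $\Sigma\rho$ has more than $\mu d$ zero coordinates. We use genericity through two lemmas. All proofs for this section are in Appendix A.

**Lemma 2.2.** If $w$ is $k$-sparse, then $\Sigma(w^*-w)$ has at most $2k$ zero coordinates.

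**Lemma 2.3.** Let $0<\mu<1$, $1\le n\le\mu^2d/8$, and $k\le\mu d/8$. Let $W\subseteq\mathbb R^d$ be any subspace of dimension at most $n$. Let $L(W)$ be the span of $W$ and all $\mu$-flat vectors $w+z$ with $w\in W$ and $z$ $k$-sparse. Then $\dim L(W)\le3n/\mu$.

The subspace $W$ may depend on $\Sigma$ in any way. This lets us condition on an arbitrarily large earlier part of the network.

### 2.3 Two counting lemmas

The *support* of a vector in $(\mathbb R^m)^d$ is the set of indices of its nonzero blocks. For $m=1$ this is the usual support.

**Lemma 2.4.** The vectors in a subspace of $(\mathbb R^m)^d$ of dimension at most $\ell$ have at most $\binom{\ell+j}{j}$ distinct supports of size $j$.

A set $T$ of agents is *rooted at $v$* if $v\in T$ and every other member has a child in $T$. Its *frontier* $\partial T$ consists of the parents of members of $T$ that come before $\min T$.

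**Lemma 2.5.** At most $(\mathrm eb)^{k-1}$ sets of size $k$ are rooted at a given agent.

## 3 Related Work

Kearns, Roth, and Ryu [KRR26] introduced the model and the $p$-subset allocation. They bound the excess error by $O(M/\sqrt D)$ on paths where any $M$ consecutive agents together see all features. Pal [Pal26] strengthened their lower bound, and Bateni et al. [BHH+26b] found the optimal rate $\Theta(M^2/D)$ for $D\ge M^2$. The model has been extended to classification [BHH+26a] and to finite samples with limited communication [BHH+26d]. In [KRR26] and [BHH+26d], a random allocation is a way of meeting the coverage condition. We show that it is an obstacle to exactness.

The closest work is [BHH+26c]. Its Theorem 7.1 uses algebraic independence to prove that exact aggregation needs $\Omega(d^2/b^2)$ agents, and our Lemma 6.3 adapts that argument. A bound that holds for every allocation cannot exceed $O(d^2)$ when $b\ge2$, so exponential bounds need a different method.

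Several of our tools are standard. Lemma 2.3 is a parameter count in the spirit of Valiant's proof that generic matrices are rigid [Val77]. Lemma 2.4 is a deletion–contraction count, related to bounds on zero patterns [RBG01]. Lemma 2.5 is the usual count of connected subgraphs, as in [BCKL13].

## 4 Many features per agent

### 4.1 Lower bound

**Theorem 4.1.** For every $p\in(0,1)$ there is $\delta>0$ such that the following holds for all large $d$. Fix a generic distribution of full rank and a DAG with $N$ agents and $b\le\delta d$. Under the $p$-subset allocation, with probability at least $1-N2^{-\delta d}$, every residual $Y-f_u$ has nonzero inner product with more than $\delta d$ features. In particular, success requires $N\ge2^{\delta d-1}$.

We sketch the proof and give it in Appendix B. Consider the first agent $v$ for which $\Sigma\rho_v$ is very sparse. A vector from a small family of low-dimensional subspaces is unlikely to fit inside a random set unless it is sparse. This forces $z_v$ to be sparse, then $z_u$ for one parent $u$, and then $\Sigma\rho_u$.

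Each step weakens the sparsity bound, so this is not yet a contradiction. However, Lemma 2.3 now places $\rho_u$ in a single subspace of dimension $O(b)$, fixed before $S_u$ is drawn. Using the randomness of $S_u$ once more restores the original bound at $u$, contrary to the choice of $v$.

### 4.2 Upper bounds

The exponent and the parent limit in Theorem 4.1 are both optimal up to constant factors. The proof is in Appendix B.

**Proposition 4.2.** Under the $p$-subset allocation, each of the following succeeds on every distribution of rank at most $r$:

1. a path of $\lceil p^{-d}\rceil$ agents;
2. the complete DAG on $\lceil2r/p\rceil$ agents.

Under the single-feature allocation, the complete DAG on $2rd$ agents succeeds.

Thus a parent limit alone costs polynomially many agents, and so does a random allocation alone. The exponential cost comes from having both.

## 5 One feature per agent

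**Theorem 5.1.** Fix a generic distribution of full rank and a DAG with $N$ agents and parent limit $b$. Under the single-feature allocation, the probability that some residual $Y-f_u$ is orthogonal to more than $d/(22b)$ features is at most

$$16N\cdot2^{-d/(5000b^3)}.$$

In particular, success requires $N\ge2^{d/(5000b^3)-5}$, and success with polynomially many agents requires $b=\Omega((d/\log d)^{1/3})$.

A single agent now carries little randomness, so we follow $k=\Theta(d/b^3)$ agents. Starting from the first agent with a flat residual, we repeatedly expand the latest prediction that has a nonzero coefficient. The features of the expanded agents contribute a sparse vector. By Lemma 2.3, it lies in a small subspace fixed before those features were drawn.

Each expanded feature must then lie in the support of a vector in that subspace, coincide with another expanded feature, or receive coefficient zero. All three events are unlikely. The proof is in Appendix C.

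## 6 Optimal size and depth at a given rank

Let $r\le d$, and choose $x_1,\dots,x_d,y\in\mathbb R^r$ whose coordinates are jointly generic over $\mathbb Q$. For $Z\sim N(0,I_r)$, take the features $x_i^\top Z$ and the label $y^\top Z$. We call this a *generic rank-$r$ instance*. We identify $H$ with $\mathbb R^r$, so predictions are vectors and $f^*=y$. Rational rescaling makes the instance normalized in the sense of [BHH+26c].

**Theorem 6.1.** Fix $b\ge2$ and $0<\varepsilon<1/3$, and use the single-feature allocation.

1. There is $r_0$ such that, for $r_0\le r\le d^{1/3-\varepsilon}$ and every generic rank-$r$ instance, a DAG with $N$ agents contains an exact agent with probability at most $Nd^{-\Omega(r^2)}$. Hence success requires $d^{\Omega(r^2)}$ agents and depth $\Omega(r^2\log d)$.
2. For all $2\le r\le d$, one two-parent graph with $d^{O(r^2)}$ agents and depth $O(r^2\log d)$ succeeds on every distribution of rank at most $r$.

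Conditioning on the features of $m$ agents multiplies any probability by at most $d^m$. This gives a tradeoff between control and size.

**Corollary 6.2.** In the setting of Theorem 6.1(1), suppose the designer assigns the features of $m$ agents in advance and the others are random. Then success requires $m+\log_dN=\Omega(r^2)$.

The lower bound combines two deterministic lemmas. The first says that exact networks cannot be small.

**Lemma 6.3.** On a generic rank-$r$ instance, every single-feature network with parent limit $b$ and an exact agent has at least $r^2/(b+2)^2$ agents.

The second says that an agent is unnecessary if it and its children observe generic vectors.

**Lemma 6.4 (Deletion).** Let $\mathbb F\subseteq\mathbb R$ be a finitely generated field with $y\in\mathbb F^r$. Consider a network in which each agent $u$ fits $y$ from a vector $\xi_u\in\mathbb R^r$ and at most $b$ further inputs. Each further input is a parent's prediction or a fixed vector in $\mathbb F^r$. Let $s$ be an agent with child set $C$, where $|C|\le r-2b$. Suppose that

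- no agent in $\{s\}\cup C$ is exact;
- the list $(\xi_u)_{u\in\{s\}\cup C}$ is generic over $\mathbb F$;
- every other $\xi_u$ lies in $\mathbb F^r$.

Then deleting $s$ does not change which of the other agents are exact.

To prove the theorem, we take the first exact agent and repeatedly apply Lemma 6.4 among its latest $K=\Theta(r^2)$ ancestors. By Lemma 6.3, at least $K$ ancestors always remain. When no deletion is possible, a constant fraction of the latest $K$ must have features that are algebraically tied to one another or to the frontier. This has probability $(r^3/d)^{\Omega(K)}$, up to a factor $2^{O(K)}$. The proofs are in Appendix D.

### AI use statement

The results and text of this paper were produced by an AI system. The proofs have not been refereed or formally verified.

## A Proofs for the preliminaries

**Proof of Lemma 2.2.** Let $J=\operatorname{supp}w$. Suppose $c-\Sigma w$ has more than $2k$ zeros. Then it vanishes on a set $I$ disjoint from $J$ with $|I|=|J|+1$, so the square matrix $[\,\Sigma_{I,J}\mid c_I\,]$ is singular.

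The entries of $\Sigma_{I,J}$ are distinct upper-triangular entries of $\Sigma$. The determinant is a polynomial in them over $\mathbb Q(c)$. It is a nonzero polynomial, because $c_I\ne0$ extends to a basis. This contradicts genericity. ∎

**Proof of Lemma 2.3.** Put $t=\lfloor2n/\mu\rfloor+1$, so $t\le3n/\mu\le\mu d/2$. Suppose $h_1,\dots,h_t$ are linearly independent $\mu$-flat vectors of the stated form.

Let $\mathbb F$ be generated by the coordinates of a basis of $W$, the coefficients of the $W$-parts of the $h_i$, and the nonzero entries of their sparse parts. Then $h_i\in\mathbb F^d$, and $\mathbb F$ has transcendence degree at most $nd+t(n+k)$ over $\mathbb Q$.

Consider the linear map $\Delta\mapsto(\Delta h_1,\dots,\Delta h_t)\in\mathbb R^{dt}$ on symmetric matrices. Its image has codimension $\binom t2$. To see this, let $M$ be an invertible matrix whose first columns are the $h_i$. The vectors $M^\top\Delta h_i$ are the first $t$ columns of the arbitrary symmetric matrix $M^\top\Delta M$. They are constrained only by $\binom t2$ symmetry conditions.

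More than $t\mu d$ coordinates of this map vanish at $\Sigma$. Hence $\Sigma$ satisfies at least $t\mu d-\binom t2$ independent linear equations over $\mathbb F$. Each lowers its transcendence degree over $\mathbb F$ by one. Since its upper-triangular entries are generic over $\mathbb Q$, additivity gives

$$t\mu d-\binom t2\le nd+t(n+k).$$

Both $t/2$ and $n+k$ are at most $\mu d/4$. Thus $t\mu d/2\le nd$, contrary to $t>2n/\mu$. The flat vectors therefore span at most $2n/\mu$ dimensions, and $\dim L(W)\le n+2n/\mu\le3n/\mu$. ∎

**Proof of Lemma 2.4.** We use induction on $\ell+j$. The count is at most one if the subspace is zero or $j=0$. Otherwise, pick a block $i$ on which the subspace does not vanish.

Supports that avoid $i$ come from a subspace of dimension at most $\ell-1$. Supports that contain $i$ give distinct supports of size $j-1$ once block $i$ is dropped. The total is at most $\binom{\ell+j-1}{j}+\binom{\ell+j-1}{j-1}=\binom{\ell+j}{j}$. ∎

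**Proof of Lemma 2.5.** Order the parents of each agent. For each member of $T$ other than the root, choose one of its children in $T$. This gives a $k$-vertex subtree of the infinite $b$-ary tree that contains the root and determines $T$. The number of such subtrees is the Fuss–Catalan number

$$\frac1k\binom{bk}{k-1}\le\frac{(bk)^{k-1}}{k!}\le(\mathrm eb)^{k-1}.\qquad∎$$

## B Proofs for many features per agent

### B.1 Supports inside a random set

**Lemma B.1.** For all $p,\varepsilon\in(0,1)$ there is $\eta=\eta(\varepsilon)>0$, also depending on $p$, such that the following holds for large $d$. Let $X\subseteq\mathbb R^d$ be a union of at most $2^{\eta d}$ subspaces of dimension at most $\eta d$. Let $S$ contain each index independently with probability $p$. With probability at least $1-2^{-\eta d}$, every vector of $X$ supported inside $S$ or inside $[d]\setminus S$ is $\varepsilon d$-sparse.

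**Proof.** Let $\theta=\max\{p,1-p\}$. By Lemma 2.4, a subspace of dimension $\ell$ contains a violating vector with probability at most

$$2\sum_{j>\varepsilon d}\binom{\ell+j}{j}\theta^j\le2\theta^{\varepsilon d/2}\sum_{j\ge0}\binom{\ell+j}{j}\theta^{j/2}=\frac{2\theta^{\varepsilon d/2}}{(1-\sqrt\theta)^{\ell+1}}.$$

For small enough $\eta$ and large $d$, this is at most $2^{-2\eta d}$ whenever $\ell\le\eta d$. A union bound over the subspaces finishes the proof. ∎

### B.2 The lower bound

**Proof of Theorem 4.1.** For a subspace $W$ of dimension at most $n=2b+1$, define

$$X(W,\varepsilon)=\{w+z+\Sigma^{-1}z':\ w\in W,\ z\text{ and }z'\text{ are }\varepsilon d\text{-sparse}\}.$$

This is a union of at most $(\mathrm e/\varepsilon)^{2\varepsilon d}$ subspaces, each of dimension at most $n+2\varepsilon d$.

Set $\varepsilon_3=1/16$. For $i=2,1,0$ in turn, choose $0<\varepsilon_i\le\varepsilon_{i+1}$ with

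$$(\mathrm e/\varepsilon_i)^{2\varepsilon_i}\le2^{\eta(\varepsilon_{i+1})},\qquad 3\varepsilon_i\le\eta(\varepsilon_{i+1}).$$

Take $\delta\le\varepsilon_0$ so small that $1\le b\le\delta d$ implies $2n\le\varepsilon_0d$ and $6n\le\eta(\varepsilon_0)d$. Define $L(W)$ by Lemma 2.3 with $\mu=1/2$ and $k=\lfloor d/16\rfloor$. The lemma applies because $n\le d/32$, and it gives $\dim L(W)\le6n$.

For each agent $v$ and each $u\in\{v\}\cup\operatorname{Pa}(v)$, let

$$W_{uv}=\operatorname{span}\big(\{w^*\}\cup\{w_s:\ s\in\operatorname{Pa}(u)\cup\operatorname{Pa}(v),\ s<u\}\big).$$

This space has dimension at most $n$. It is determined by the agents before $u$, so it is independent of $S_u$. Apply Lemma B.1 with $S=S_u$ to obtain the following four properties.

- (a) Every vector of $X(W_{uv},\varepsilon_0)$ supported in $S_u$ is $\varepsilon_1d$-sparse.
- (b) Every vector of $X(W_{uv},\varepsilon_1)$ supported in $S_u$ is $\varepsilon_2d$-sparse.
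- (c) Every vector of $\Sigma X(W_{uv},\varepsilon_2)$ vanishing on $S_u$ is $\varepsilon_3d$-sparse.
- (d) Every vector of $\Sigma L(W_{uv})$ vanishing on $S_u$ is $\varepsilon_0d$-sparse.

They hold for all pairs $(u,v)$ except with probability $4(b+1)N2^{-d\min_i\eta(\varepsilon_i)}$. After decreasing $\delta$, this is at most $N2^{-\delta d}$ for large $d$. Assume they hold. Suppose some $\Sigma\rho_v$ is $\varepsilon_0d$-sparse, and take the first such $v$.

By (1),

$$z_v=w^*-\sum_s\beta_{vs}w_s-\rho_v\in X(W_{vv},\varepsilon_0).$$

So $z_v$ is $\varepsilon_1d$-sparse by (a). If every $\beta_{vs}$ were zero, Lemma 2.2 would give $\Sigma\rho_v$ at most $d/8$ zeros, whereas it has at least $15d/16$. Hence there is a latest parent $u$ with $\beta_{vu}\ne0$. Expanding $w_u$ by (1) gives

$$\beta_{vu}z_u=w^*-\sum_{s<u}\beta_{vs}w_s-\beta_{vu}\sum_s\beta_{us}w_s-z_v-\rho_v.$$

Thus $z_u\in X(W_{uv},\varepsilon_1)$, and $z_u$ is $\varepsilon_2d$-sparse by (b).

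Now $\rho_u\in W_{uv}-z_u\subseteq X(W_{uv},\varepsilon_2)$, and $\Sigma\rho_u$ vanishes on $S_u$. By (c), $\rho_u$ is $\frac12$-flat. Since $z_u$ is $k$-sparse, it follows that $\rho_u\in L(W_{uv})$. By (d), $\Sigma\rho_u$ is $\varepsilon_0d$-sparse. As $u<v$, this contradicts the choice of $v$. ∎

### B.3 The upper bounds

**Proof of Proposition 4.2.** On the path, some agent sees all features with probability at least $1-1/\mathrm e$. That agent and all later agents are exact.

In the complete DAG, put $U_t=\operatorname{span}\{f_1,\dots,f_t\}$ and $f_0=0$. Since $f_t\in U_t\subseteq V_t$, we have $f_t=P_{U_t}Y$. If $f_t\ne f^*$, some feature is not orthogonal to $Y-f_t$, and agent $t+1$ sees it with probability $p$. In that case $f_{t+1}$ has smaller error than $f_t$, so $\dim U_{t+1}>\dim U_t$.

The dimension can increase at most $r$ times. In an unending sequence of agents, the expected index of the first exact agent is therefore at most $r/p$. Markov's inequality gives the claim. For the single-feature allocation, replace $p$ by $1/d$. ∎

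## C Proof for one feature per agent

**Proof of Theorem 5.1.** Set

$$\mu=\frac1{22b},\qquad k=\Big\lfloor\frac d{5000b^3}\Big\rfloor,\qquad n=bk,\qquad \ell=\frac{3n}\mu=66b^2k.$$

The bound is trivial for $k<2$, so assume $k\ge2$. These values satisfy the hypotheses of Lemma 2.3, and also

$$\frac{\mathrm e(\ell+k)}d\le\mu,\qquad\frac kd\le\mu^2.\tag{2}$$

*Idle agents.* Call $u$ *idle* if $w_u$ lies in the span of its parents' coefficient vectors and $\rho_u$ is not $\mu$-flat. Condition on the features before $u$, which determine the fit $g^\top x$ from the parents alone. If $u$ is idle, then $w_u=g$. So $\Sigma(w^*-g)$ has at most $\mu d$ zeros, and one of them is at $a(u)$. Hence $u$ is idle with conditional probability at most $\mu$.

*Expansion.* Suppose some $\rho_v$ is $\mu$-flat, and take the first such $v$. Start from the formal expression $w_v$. Repeatedly take the latest agent $u$ whose symbol $w_u$ has a nonzero coefficient, substitute (1) for it, and collect terms. A substituted symbol never returns.

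If no symbol remained after fewer than $k$ substitutions, then $w_v$ would be $k$-sparse. This contradicts Lemma 2.2, because $2k\le\mu d$. So we can make $k$ substitutions. The substituted agents form a set $T$ rooted at $v$, and

$$w_v=z+\sum_{s\in\partial T}\gamma_sw_s,\qquad z=\sum_{u\in T}\gamma_uz_u,\qquad\gamma_u\ne0\ \text{ for }u\in T.$$

Let $W_T$ be the span of $w^*$ and the $w_s$ with $s\in\partial T$. At least $k-1$ edges lie inside $T$, so $\dim W_T\le bk-(k-1)+1\le n$. The vector $z$ is $k$-sparse and $\rho_v\in W_T-z$ is $\mu$-flat. Hence $\rho_v\in L(W_T)$, and so $z\in L(W_T)$.

*Labels.* Let $P=\operatorname{supp}z$. Give each $u\in T$ the first of these labels that applies:

- *repeat*, if an earlier member of $T$ has the same feature;
- *support*, if $a(u)\in P$;
- *idle*, if $u$ is idle;
- *other*.

Let $m,j,i$ count the first three labels, respectively. Since $P\subseteq a(T)$, we have $j=|P|$.

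Suppose $u\ne v$ shares its feature with no other member of $T$ and $a(u)\notin P$. Then $z_u=0$. Also $\rho_u$ is not flat, because $u<v$. So $u$ is idle. Therefore each agent labeled *other*, except possibly $v$, is the first occurrence of a repeated feature. There are at most $m+1$ such agents, which gives

$$j+i+2m\ge k-1.\tag{3}$$

*Probability.* Fix $v$, a set $T$ of size $k$ rooted at $v$, and a labeling that satisfies (3). Condition on the features before $\min T$. This fixes $L(W_T)$, so Lemma 2.4 leaves at most $\binom{\ell+j}j$ candidates for $P$.

For each candidate, reveal the remaining features in order. The conditions *support*, *idle*, and *repeat* hold with conditional probability at most $j/d$, $\mu$, and $k/d$, respectively. By (2) and (3), this choice of $v$, $T$, and labeling occurs with probability at most

$$\binom{\ell+j}j\Big(\frac jd\Big)^j\mu^i\Big(\frac kd\Big)^m\le\Big(\frac{\mathrm e(\ell+k)}d\Big)^j\mu^{i+2m}\le\mu^{k-1}.$$

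Sum over all choices using Lemma 2.5. Since $4\mathrm e/22<1/2$, the total is at most

$$N(\mathrm eb)^{k-1}4^k\mu^{k-1}\le8N2^{-k}\le16N\cdot2^{-d/(5000b^3)}.\qquad∎$$

## D Proofs for a given rank

If the columns of $B$ form a basis of an agent's input space, its fit is $B(B^\top B)^{-1}B^\top y$. So the fit has coordinates in any field containing those of $y$ and the inputs. Moreover, field isomorphisms that fix $y$ commute with taking fits, because they preserve linear independence and this formula.

### D.1 Exact networks are large

The perturbation below is the one used in [BHH+26c, Section 7]. Varying the label replaces their use of the irreducibility of the determinant.

**Proof of Lemma 6.3.** Let $v$ be exact. At each agent $u$, select inputs that form a basis of its input space. Keep these selections fixed. For a symmetric $r\times r$ matrix $\Gamma$ and a vector $c\in\mathbb R^r$, define recursively

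$$\phi_u(x,\Gamma,c)=B_u(B_u^\top\Gamma B_u)^{-1}B_u^\top c.$$

The columns of $B_u$ are the selected inputs, with $\phi_s$ in place of $f_s$. These are rational functions over $\mathbb Q$, and $\phi_u(x,I,y)=f_u$.

The equation $\phi_v(x,I,y)=y$ holds at a generic point, so it holds identically in $(x,y)$. For $(\Gamma,c)$ near $(I,y)$ and $A=\Gamma^{1/2}$, induction gives $\phi_u(x,\Gamma,c)=A^{-1}\phi_u(Ax,I,A^{-1}c)$. Hence

$$\Gamma\,\phi_v(x,\Gamma,c)=c.\tag{4}$$

With $x$ fixed, this is an identity of rational functions of $(\Gamma,c)$. It holds wherever the recursion is defined.

Suppose $N\binom{b+2}2<\binom{r+1}2$. By counting linear equations, there is a nonzero symmetric $\Delta$ with $B_u^\top\Delta B_u=0$ for every $u$, where $B_u$ is evaluated at $(x,I,y)$. Since $\Delta$ has a nonzero real eigenvalue, some matrix $\Gamma_0=I+t\Delta$ is singular.

By induction, replacing $I$ with $\Gamma_0$ changes no $B_u$ and no $B_u^\top\Gamma B_u$. The recursion is thus defined at $(x,\Gamma_0,y)$, and so at $(x,\Gamma_0,c)$ for all $c$ near $y$. By (4), the range of the singular matrix $\Gamma_0$ contains an open set, which is impossible. Therefore

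$$N\ge\frac{r(r+1)}{(b+1)(b+2)}\ge\frac{r^2}{(b+2)^2}.\qquad∎$$

### D.2 Deleting an agent

We first describe the effect of one generic input.

**Lemma D.1.** Let $r\ge b+2$, and let $\mathbb K\subseteq\mathbb R$ be a field with $y\in\mathbb K^r$. Let $Q$ be spanned by at most $b$ vectors of $\mathbb K^r$, with $y\notin Q$. Let $\xi$ be generic over $\mathbb K$, and put $f=P_{Q+\operatorname{span}\{\xi\}}y$. Then:

1. $f\notin Q$;
2. $\operatorname{trdeg}(f/\mathbb K)\ge r-\dim Q-1$;
3. $y-f$ is not in the span of fewer than $r-b$ vectors of $\mathbb K^r$.

**Proof.** Put $g=y-P_Qy\ne0$ and $q=\xi-P_Q\xi$. By genericity, $\langle g,q\rangle=\langle g,\xi\rangle\ne0$. Since

$$f=P_Qy+\frac{\langle g,q\rangle}{\|q\|^2}\,q,$$

part 1 follows. Also $\xi\in Q+\operatorname{span}\{f\}$. So the $r$ coordinates of $\xi$ are generated over $\mathbb K(f)$ by $\dim Q+1$ numbers, which gives part 2.

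A span as in part 3 cannot contain $Q^\perp$. Hence some $h\in\mathbb K^r\setminus Q$ is orthogonal to it. With $h'=h-P_Qh\ne0$,

$$\|q\|^2\langle h,y-f\rangle=\|q\|^2\langle h',g\rangle-\langle g,q\rangle\langle h',q\rangle.$$

The right side is a polynomial in $\xi$ over $\mathbb K$, and we claim it is nonzero. If $\langle h',g\rangle=0$, it is a product of two nonzero linear forms. Otherwise it is nonzero at any nonzero $q\in Q^\perp$ orthogonal to $g$, and such a $q$ exists because $\dim Q^\perp\ge2$. Genericity now gives $\langle h,y-f\rangle\ne0$. ∎

**Proof of Lemma 6.4.** We give the children new vectors that reproduce their predictions without $s$. We then show that these vectors are still generic.

The claim is trivial if $C$ is empty. Otherwise, write $C=\{u_1<\dots<u_m\}$ and note that $r\ge2b+1\ge b+2$. Let $Q$ be the span of the further inputs of $s$, all of which lie in $\mathbb F^r$. Let $Q_i$ be the span of the further inputs of $u_i$, and let $Q_i'$ be the span of those other than $f_s$. None of these spaces contains $y$, since these agents are not exact.

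*The new vectors.* Choose a basis $(h_{ij})_j$ of $Q_i'$ from the inputs that span it. Choose real numbers $\lambda_i,\nu_{ij}$ that are jointly generic over $\mathbb F(\xi_s,\xi_{u_1},\dots,\xi_{u_m})$. Set

$$\xi_i'=\lambda_if_{u_i}+\sum_j\nu_{ij}h_{ij}.$$

Delete $s$ and replace each $\xi_{u_i}$ by $\xi_i'$. By induction, all remaining predictions are unchanged. Indeed, the new input space of $u_i$ is $Q_i'+\operatorname{span}\{f_{u_i}\}$, which lies in the old input space and contains the old fit. In particular, all predictions other than $f_s$ have coordinates in $\mathbb F'=\mathbb F(\xi_1',\dots,\xi_m')$.

*A lower bound on transcendence degree.* Let $\mathbb K_i$ be generated over $\mathbb F$ by $\xi_s$ and by $\xi_{u_j},\xi_j'$ for $j<i$. It contains the coordinates of all predictions before $u_i$, and $\xi_{u_i}$ is generic over it.

The vector $f_{u_i}$ is the fit from $Q_i'$ and $\xi_i'$, so its coordinates lie in $\mathbb K_i(\xi_i')$. By Lemma D.1(1), $f_{u_i}$ and the $h_{ij}$ are linearly independent. Hence the coefficients $\lambda_i,\nu_{ij}$ also lie in $\mathbb K_i(\xi_i')$. They are generic over $\mathbb K_i(f_{u_i})$, so Lemma D.1(2) gives

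$$\operatorname{trdeg}(\xi_i'/\mathbb K_i)\ge(r-\dim Q_i-1)+(1+\dim Q_i')\ge r-1.$$

The same bound holds over the smaller field $\mathbb F(f_s,\xi_1',\dots,\xi_{i-1}')$. Applying Lemma D.1(2) to $s$ and using additivity, we obtain

$$\operatorname{trdeg}(f_s,\xi_1',\dots,\xi_m'/\mathbb F)\ge(r-\dim Q-1)+m(r-1).\tag{5}$$

*An upper bound.* The vector $f_s$ satisfies the following linear equations over $\mathbb F'$:

$$\langle f_s,h\rangle=\langle y,h\rangle\quad(h\in Q\cap\mathbb F^r),\qquad\langle f_s,y-f_{u_i}\rangle=0\quad(1\le i\le m).$$

These have rank $\dim Q+m$. Indeed, $Q$ and the residuals $y-f_{u_j}$ with $j<i$ are spanned by at most $b+m-1<r-b$ vectors of $\mathbb K_i^r$. By Lemma D.1(3), $y-f_{u_i}$ lies outside their span.

So $f_s$ lies in an affine space over $\mathbb F'$ of dimension $r-\dim Q-m\ge1$. It also satisfies $\|f_s\|^2=\langle f_s,y\rangle$. This equation is nontrivial on the affine space, because its quadratic part is positive definite. Therefore

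$$\operatorname{trdeg}(f_s/\mathbb F')\le r-\dim Q-m-1.\tag{6}$$

*Conclusion.* Subtracting (6) from (5) gives $\operatorname{trdeg}(\xi_1',\dots,\xi_m'/\mathbb F)\ge mr$. So the new vectors are jointly generic over $\mathbb F$. There is then a field isomorphism that fixes $\mathbb F$ and sends each $\xi_i'$ to $\xi_{u_i}$.

In the network without $s$, this isomorphism maps the predictions under the new vectors to the predictions under the original vectors. It fixes $y$, so it preserves the set of exact agents. ∎

### D.3 Tied agents

Fix a generic rank-$r$ instance with $r\ge4b$, a DAG $G$, and an allocation $a$. Put $K=\lfloor r^2/(b+2)^2\rfloor\ge1$, and let $T$ be a rooted set of $K$ agents.

Each coordinate of a prediction in $G$ is a unique rational function of $x=(x_1,\dots,x_d)$ over $\mathbb Q(y)$. Let $\Omega_T\subseteq(\mathbb R^r)^d$ be the span of the gradients at $x$ of all coordinates of the predictions in $\partial T$. Then $\dim\Omega_T\le bKr$, and $\Omega_T$ depends only on the allocation before $\min T$.

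For $J\subseteq[d]$, let $E_J$ be the space of vectors supported on the blocks in $J$. Let $P_T$ be the union of the supports of the vectors in $\Omega_T\cap E_{a(T)}$. It is the support of a single such vector, since a real vector space is not a finite union of proper subspaces.

Call $u\in T$ *tied* if $a(u)\in P_T$ or another member of $T$ has the same feature.

**Lemma D.2.** The feature vectors of the untied members of $T$ are jointly generic over the field generated by $y$, the predictions in $\partial T$, and the feature vectors of the tied members.

**Proof.** We use the Jacobian criterion: in characteristic zero, the transcendence degree of a list of rational functions equals the rank of their gradients [Lan02, Chapter VIII, §5]. This rank is attained at the generic point $x$. Hence, for every $J\subseteq[d]$,

$$\operatorname{trdeg}\big((f_s)_{s\in\partial T},(x_i)_{i\in J}\,/\,\mathbb Q(y)\big)=\dim(\Omega_T+E_J)=\dim\Omega_T+r|J|-\dim(\Omega_T\cap E_J).$$

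The last term is the same for $J=a(T)$ and $J=P_T$. Subtracting the two equations shows that $(x_i)_{i\in a(T)\setminus P_T}$ is generic over the field generated by $y$, the frontier predictions, and $(x_i)_{i\in P_T}$. Each untied member has a feature in $a(T)\setminus P_T$ that no other member has, so the claim follows. ∎

**Lemma D.3.** If $v$ is the first exact agent of $G$, then some set of $K$ agents rooted at $v$ has at least $K/(2b+2)-1$ tied members.

**Proof.** We delete agents one at a time while keeping $v$ exact. Call an agent an *ancestor* if it has a path to $v$ in the current graph, counting $v$ itself. By Lemma 6.3 there are at least $K$ ancestors. Let $T$ be the latest $K$ of them, which form a set rooted at $v$. We maintain two invariants, both true at the start:

1. The agent $v$ is the only exact ancestor.
2. Every deleted agent comes after $\min T$.

By the second invariant, agents before $\min T$ have the same predictions as in $G$. Every current parent of a member of $T$ is an ancestor, so it lies in $T\cup\partial T$.

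Suppose some $s\in T$ has at most $2b$ children in $T$, and that $s$ and these children are all untied and different from $v$. View $T$ as a network with the frontier predictions as fixed inputs. Let $\mathbb F$ be generated by $y$, these inputs, and the feature vectors of the remaining members of $T$. By Lemma D.2, the first invariant, and $2b\le r-2b$, Lemma 6.4 applies. So deleting $s$ preserves the first invariant.

After the deletion, at most $K-1$ ancestors lie at or after the old $\min T$. Thus $\min T$ strictly decreases, and the second invariant is preserved too.

Eventually no such $s$ exists. Let $t$ be the number of tied members of the final set $T$. At most $(b+1)(t+1)$ members are tied, equal to $v$, or a parent of one of these. Fewer than $K/2$ members have more than $2b$ children in $T$, since at most $bK$ edges lie inside $T$. Every member is of one of these two kinds, so $(b+1)(t+1)\ge K/2$. ∎

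### D.4 Proof of the tight bounds

**Proof of Theorem 6.1(1).** Take $r_0\ge4b$, and fix a rooted set $T$ of size $K$. Label a member *repeat* if an earlier member has the same feature. Label a remaining member *support* if its feature lies in $P_T$, and *other* if it does not. Let $m$ and $j=|P_T|$ count the first two labels. At most $j+2m$ members are tied. So if $T$ is as in Lemma D.3, then

$$j+m\ge\kappa:=\frac K{4b+4}-\frac12.$$

Fix such a labeling and condition on the allocation before $\min T$. This fixes $\Omega_T$, so Lemma 2.4 leaves at most $\binom{bKr+j}j$ candidates for $P_T$. For each candidate, reveal the remaining features in order. The labeling occurs with probability at most

$$\binom{bKr+j}j\Big(\frac jd\Big)^j\Big(\frac Kd\Big)^m\le\Big(\frac{\mathrm eK(br+1)}d\Big)^{j+m}\le\Big(\frac{r^3}d\Big)^{\kappa}.$$

Sum over the root, the set $T$, and the labeling. By Lemmas 2.5 and D.3,

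$$\Pr[\text{some agent is exact}]\le N(3\mathrm eb)^K(r^3/d)^\kappa.$$

We have $r^3/d\le d^{-3\varepsilon}$. For $r_0$ large in terms of $b$ and $\varepsilon$, both $K$ and $\kappa$ are $\Theta(r^2)$, and the right side is $Nd^{-\Omega(r^2)}$. Applying this to the at most $b^D$ agents with a path to the output gives the depth bound. ∎

**Proof of Theorem 6.1(2).** We use [BHH+26c, Theorem 6.2]: for every distribution of rank at most $r$, some single-feature network with at most two parents per agent and $O(r^2)$ agents is exact. Let $M=O(r^2)$ bound its size. Delete the agents with no path to the output and add isolated agents at the start. We may then assume that there are exactly $M$ agents and that the last is the output.

There are at most $M^{2M}$ such graphs. Take $d^M$ disjoint copies of each, and join all their outputs by a balanced binary tree. Since $r\le d$, the result has $d^{O(r^2)}$ agents and depth $O(r^2\log d)$.

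Fix a distribution, together with a graph and an allocation that are exact for it. Each copy of that graph receives this allocation independently with probability $d^{-M}$. With probability at least $1-1/\mathrm e$, some copy does. Its output is then exact, and so is the root of the tree. ∎
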